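# Maximal Correlation in Subset-based Samples: A Sharp Threshold for the Inheritance of ρ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subset-based kernel principal component analysis keeps the observations of a stationary time series whose covariates fall in a set $\mathcal G$, and relabels them consecutively. We ask when the relabelled sequence inherits $\rho$-mixing, a property which makes the lagged correlations of the principal components small uniformly in their number. The answer is a sharp threshold. If the series satisfies Ibragimov's condition $\sum_n\rho(n)/n<\infty$, then every subset-based sample is $\rho$-mixing up to a finite period. For every rate which violates this condition, we construct a series mixing at least that fast whose subset-based sample is aperiodic and has maximal correlation one at every lag. We also give an explicit bound for a random fold of the sample. In particular, the rate $(\log n)^{-a}$ passes unchanged to the fold when $a>1$, whereas $\rho$-mixing can be lost altogether when $a\leqslant1$.

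*Keywords*: Hilbert's inequality, Ibragimov's condition, induced process, kernel principal components, maximal correlation, state-dependent sampling.

## 1 Introduction

Consider a strictly stationary series $W_t=(Y_t,\mathbf X_t)$ of responses and covariates, and a measurable set $\mathcal G$ with $\pi=\mathsf P(\mathbf X_0\in\mathcal G)>0$. To estimate a regression function on $\mathcal G$, Ke, Li and Yao (2015) apply kernel principal component analysis (KPCA) to the subset-based sample

$$\{(Y_j^{\mathcal G},\mathbf X_j^{\mathcal G}):j=1,2,\ldots\}=\{W_t:\ t\geqslant1,\ \mathbf X_t\in\mathcal G\}.\tag{1.1}$$

Their mixing assumption concerns $\{W_t\}$, while their proofs apply mixing inequalities to (1.1). For sample averages the step can be bypassed, by summing over all $t$ with an indicator of $\mathcal G$. It nevertheless raises a question: how much of the weak dependence survives the relabelling?

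We study this question for the maximal correlation coefficient $\rho(n)$ of Kolmogorov and Rozanov (1960). The condition $\rho(n)\to0$ is stronger than $\alpha$-mixing. It is the natural one when the number of principal components diverges, as in Section 4.2 of Ke *et al.* (2015), because it bounds their whole autocovariance matrix at once (see Section 2.2).

Inheritance of mixing is well understood when the sampling times are independent of the series; see Aït-Sahalia and Mykland (2004), Charlot and Rachdi (2008) and Brandes *et al.* (2023). There one conditions on the sampling times and averages the original coefficients over the random lag. This is not possible for (1.1), where the sampling times are functions of the series. In ergodic theory, (1.1) is an induced process (Kakutani, 1943). Saleski (1973) studied processes induced from Bernoulli shifts. Berbee (1979) developed the related renewal theory under absolute regularity, where finite periods also appear. We know of no published result on the $\rho$-mixing of induced processes beyond the Markov case.

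We show that the answer is decided by the convergence of

$$\sum_{n=1}^\infty\frac{\rho(n)}{n},\tag{1.2}$$

or equivalently of $\sum_j\rho(2^j)$. Ibragimov (1975) used this condition for the central limit theorem, where Bradley (1987) showed it to be essentially sharp. Here it arises for another reason. The time between two visits to $\mathcal G$ may lie on any of many dyadic scales, and the scale $2^j$ can carry a correlation of order $\rho(2^j)$. Relabelling erases the scale, so these contributions add up.

Section 2 introduces the notation, and Section 3 states the threshold. Section 4 treats random folds, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2 The subset-based sample

### 2.1 The induced sequence

We realize $\{W_t:t\in\mathbb Z\}$ on its sequence space, with shift $T$. Let $\xi_t=I(\mathbf X_t\in\mathcal G)$, and call $t$ a *visit* if $\xi_t=1$. To make (1.1) stationary, we start the clock at a visit and work under

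$$\mathsf Q=\mathsf P(\,\cdot\mid\xi_0=1).$$

List the visits as $\cdots<\tau_{-1}<\tau_0=0<\tau_1<\cdots$, and put $Z_j=(Y_j^{\mathcal G},\mathbf X_j^{\mathcal G})=W_{\tau_j}$. The induced shift $S=T^{\tau_1}$ preserves $\mathsf Q$ and satisfies $Z_j\circ S=Z_{j+1}$. We write $\|\cdot\|$ for the norm of $L^2(\mathsf Q)$.

A *past variable* is a function of $\{W_t:t\leqslant0\}$, and a *future variable* is a function of $\{W_t:t\geqslant0\}$. Functions of $\{Z_j:j\leqslant0\}$ and of $\{Z_j:j\geqslant0\}$, respectively, are special cases.

### 2.2 Maximal correlation and kernel principal components

For random elements $A$ and $B$, let $\rho(A,B)$ be the supremum of $|\mathrm{Corr}\{f(A),g(B)\}|$ over square-integrable functions. Define

$$\rho(n)=\rho(\{W_t\}_{t\leqslant0},\{W_t\}_{t\geqslant n}),\qquad \rho_{\mathcal G}(k)=\rho(\{Z_j\}_{j\leqslant0},\{Z_j\}_{j\geqslant k}),$$

under $\mathsf P$ and $\mathsf Q$ respectively. Let $\alpha(n)$ be the strong mixing coefficient of $\{W_t\}$.

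Let $\varphi_1,\varphi_2,\ldots$ be the eigenfunctions of a Mercer kernel on $\mathcal G$, orthonormal under the law of $\mathbf X_0^{\mathcal G}$. The first $d$ kernel principal components have the autocovariance matrices

$$\boldsymbol\Gamma_d(k)=\big[\mathrm{Cov}_{\mathsf Q}\{\varphi_i(\mathbf X_0^{\mathcal G}),\varphi_j(\mathbf X_k^{\mathcal G})\}\big]_{i,j\leqslant d}.$$

By orthonormality,

$$\sup_d\|\boldsymbol\Gamma_d(k)\|_{\rm op}\leqslant\rho(\mathbf X_0^{\mathcal G},\mathbf X_k^{\mathcal G})\leqslant\rho_{\mathcal G}(k).\tag{2.1}$$

For the Gaussian kernel the first inequality is an equality. Indeed, its integral operator is injective, so its eigenfunctions are complete.

### 2.3 Periods

Relabelling can create a deterministic cycle, even from finitely dependent data (Example 5.1). A *phase of order $q$* is a function $\Theta$ of $\{Z_j\}$, with values in the integers modulo $q$, such that $\Theta\circ S=\Theta+1$ almost surely.

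We call $\{Z_j\}$ *$\rho$-mixing up to a period* if it has a phase $\Theta$, of some order $q\geqslant1$, for which

$$\sup\big|\mathsf E_{\mathsf Q}[f\cdot g\circ S^k]\big|\to0\quad\text{as }k\to\infty.\tag{2.2}$$

The supremum is over functions $f$ of $\{Z_j\}_{j\leqslant0}$ and $g$ of $\{Z_j\}_{j\geqslant0}$ with $\|f\|,\|g\|\leqslant1$ and $\mathsf E_{\mathsf Q}(f|\Theta)=0$. When $q=1$, (2.2) says that $\rho_{\mathcal G}(k)\to0$. The following criterion helps to exclude $q\geqslant2$.

**PROPOSITION 1.** *Suppose that $\{W_t\}$ is ergodic and that $\{Z_j\}$ has a phase of order $q$. Then, for every $n$, the residue of $\xi_1+\cdots+\xi_n$ modulo $q$ is $\mathsf P$-almost surely a function of $\{W_t:t\notin[1,n]\}$.*

## 3 Main results

Write $\Lambda(x)=\sum_{n\geqslant x}\rho(n)/n$. Only one condition is needed.

**ASSUMPTION 1.** The process $\{W_t\}$ is strictly stationary, and $\Lambda(1)<\infty$.

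**THEOREM 1.** *Suppose that Assumption 1 holds. Then, for every measurable $\mathcal G$ with $\pi>0$, the subset-based sample is $\rho$-mixing up to a period.*

No weaker condition on the rate would suffice, even in the presence of arbitrarily fast $\alpha$-mixing.

**THEOREM 2.** *Let $r_1\geqslant r_2\geqslant\cdots>0$ tend to zero with $\sum_n r_n/n=\infty$, and let $a_1,a_2,\ldots$ be any positive numbers. There exist a strictly stationary process, with $X_t$ uniform on $[0,1]$, and an interval $\mathcal G$ with $\pi\geqslant1/2$, such that*

*(i) $\rho(n)\leqslant r_n$ and $\alpha(n)\leqslant a_n$ for all $n\geqslant1$;*

*(ii) the subset-based sample has no phase of order $q\geqslant2$;*

*(iii) $\rho(X_0^{\mathcal G},X_k^{\mathcal G})=1$ for all $k\geqslant1$.*

Thus a positive rate $r_n\downarrow0$ guarantees inheritance if and only if $\sum_n r_n/n<\infty$. In view of (2.1), the two theorems have the following meaning for KPCA.

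**COROLLARY 1.** *If Assumption 1 holds and there is no phase of order $q\geqslant2$, then $\sup_d\|\boldsymbol\Gamma_d(k)\|_{\rm op}\to0$ for every Mercer kernel. For the process in Theorem 2 and the Gaussian kernel, this supremum equals one at every lag.*

The process in Theorem 2 contains rare bursts of marked visits. The gaps within a burst are spread over very many scales, so in the original clock a mark says little about the series at any given later time. After relabelling, a burst is a long run of consecutive marks.

Theorem 1 is the combination of two propositions. The first controls future variables which change little from one visit to the next.

**PROPOSITION 2.** *Suppose that Assumption 1 holds. There is a constant $C$, depending on the process and on $\mathcal G$, such that*

$$|\mathrm{Cov}_{\mathsf Q}(f,g)|\leqslant C\|f\|\left\{\left(\frac{\Lambda(k/8)}{\log k}+k^{-1/2}\right)\|g\|+k^5\|g\circ S-g\|\right\}\tag{3.1}$$

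*for every past variable $f$, every future variable $g$ and every integer $k\geqslant4$.*

The second shows that testing such variables is enough.

**PROPOSITION 3.** *Let $\{Z_j\}$ be any strictly stationary sequence, with shift $S$. Let $\omega(\varepsilon)$ be the supremum of $|\mathrm{Cov}(f,g)|$ over real functions $f$ of $\{Z_j\}_{j\leqslant0}$ and $g$ of $\{Z_j\}_{j\geqslant0}$ with $\|f\|,\|g\|\leqslant1$ and $\|g\circ S-g\|\leqslant\varepsilon$. If $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, then $\{Z_j\}$ is $\rho$-mixing up to a period.*

For Markov chains and positive operators, related passages from uniform ergodicity to mixing are due to Rosenblatt (1972) and Lin (1978). Proposition 3 needs no Markov structure.

## 4 Extension to random folds

Theorem 1 gives no rate. We obtain one when the sample is split at random, as in cross-validation.

Fix $\gamma\in(0,1)$. Retain $Z_0$, and retain every other $Z_j$ with probability $\gamma$, independently of everything else. Relabel the retained observations consecutively. The resulting *fold* is strictly stationary, and we denote its maximal correlation coefficients by $\rho_{\mathcal G,\gamma}(j)$.

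**THEOREM 3.** *(i) Suppose that Assumption 1 holds. There is a constant $C$, depending on the process, $\mathcal G$ and $\gamma$, such that*

$$\rho_{\mathcal G,\gamma}(j)\leqslant C\left\{\frac{\Lambda(j^{1/11})}{\log j}+j^{-1/22}\right\},\qquad j\geqslant2.\tag{4.1}$$

*(ii) For the process in Theorem 2, $\rho_{\mathcal G,\gamma}(j)=1$ for all $j\geqslant1$.*

Random splitting therefore removes the period, but not the threshold. If $\rho(n)=O(\log^{-a}n)$ with $a>1$, then $\Lambda(x)=O(\log^{1-a}x)$, and (4.1) gives

$$\rho_{\mathcal G,\gamma}(j)=O(\log^{-a}j).$$

If $0<a\leqslant1$, the same hypothesis is compatible with $\rho_{\mathcal G,\gamma}\equiv1$. We have not tried to optimize the two exponents in (4.1).

## 5 Examples

**EXAMPLE 5.1.** Let $y_t$ be independent $\mathsf N(0,1)$ variables, $Y_t=y_t$ and $\mathbf X_t=(y_{t-1},y_{t-2})$. Let $\mathcal G=\{x_1x_2<0\}$, so that the visits are the zero crossings. Upward and downward crossings alternate. Hence there is a phase of order two, and $\rho_{\mathcal G}\equiv1$. If $y_0y_2>0$, changing the sign of $y_1$ changes $\xi_1+\xi_2+\xi_3$ by two and alters only $W_1,W_2,W_3$. By Proposition 1, the period is exactly two.

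**EXAMPLE 5.2.** Let $\{y_t\}$ be a stationary Gaussian series whose spectral density is positive and Dini continuous, and let $W_t$ be a function of $(y_t,\ldots,y_{t-p})$. By Kolmogorov and Rozanov (1960), the coefficient of $\{y_t\}$ at lag $n$ is at most a constant times the uniform distance from the spectral density to the trigonometric polynomials of degree less than $n$. Jackson's approximation theorem and the Dini condition then give Assumption 1. Theorems 1 and 3(i) thus apply to every $\mathcal G$ with $\pi>0$.

## 6 Conclusion

Selecting observations by the value of their covariates can destroy $\rho$-mixing completely. Apart from a finite period, the convergence of (1.2) is exactly the condition on the rate which prevents this. Two questions remain open. The constants in (3.1) and (4.1) depend on $\mathcal G$, so shrinking subsets are not covered. The counterexample uses infinitely many states, and we do not know whether the threshold is the same for finite-valued series.

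## Appendix: Proofs

We use three known facts.

* **(F1)** Hilbert's inequality (Hardy *et al.*, 1952, Chapter IX), with a rounded constant: for non-negative sequences,
$$\sum_{i,j\geqslant0}\frac{x_iy_j}{i+j+1}\leqslant4\Big(\sum x_i^2\Big)^{1/2}\Big(\sum y_j^2\Big)^{1/2}.$$
* **(F2)** Under Assumption 1, $\mathrm{Var}(\xi_1+\cdots+\xi_n)=O(n)$ (Ibragimov, 1975).
* **(F3)** For countably many independent stationary processes, the coefficient $\rho(n)$ of the joint process is the supremum of the individual ones (Csáki and Fischer, 1963). Its coefficient $\alpha(n)$ is at most the sum of the individual ones. See Bradley (2005, Section 5).

We write $\Delta(g)=\|g\circ S-g\|$. The constant $C$ may change from line to line.

**PROOF OF PROPOSITION 1.** A phase is invariant under $S^q$. It therefore agrees $\mathsf Q$-almost surely with a past variable $\Theta^-$ and with a future variable $\Theta^+$. Let $s$ be the last visit at or before $0$, and $t$ the first visit after $n$. Both exist by ergodicity, and almost surely

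$$\Theta^+\circ T^t-\Theta^-\circ T^s\equiv1+\xi_1+\cdots+\xi_n\pmod q.$$

The left side does not involve $W_1,\ldots,W_n$. ∎

The next lemma is the main step towards Proposition 2. It compares a harmonic sum over lags in the new clock with (1.2).

**LEMMA 1.** *Suppose that Assumption 1 holds. Let $u\geqslant0$ be a past variable and $v\geqslant0$ a future variable, with $\|u\|,\|v\|\leqslant1$ and $\mathsf Q(u>0)\leqslant\delta$. Then, for $k\geqslant4$,*

$$\sum_{l=k}^{k^2}\frac1l\,\mathsf E_{\mathsf Q}[u\cdot v\circ S^l]\leqslant40\Lambda(k/8)+C(k^2\delta)^{1/4}.$$

**PROOF.** For $l\geqslant k$ we have $\tau_l\geqslant k$. Hence $\tau_l\in[4m,8m)$ for exactly one $m\in\{1,2,4,\ldots\}$, and this $m$ exceeds $k/8$. Fix such an $m$, and define $U,V\geqslant0$ by

$$U^2=I\Big(\sum_{-m<t\leqslant0}\xi_t\leqslant k^2\Big)\sum_{-6m<s\leqslant-m}\xi_s\,u^2\circ T^s,\qquad V^2=\sum_{2m\leqslant t<7m}\xi_t\,v^2\circ T^t.$$

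Then $U$ depends on $\{W_t\}_{t\leqslant0}$, and $V$ depends on $\{W_t\}_{t\geqslant2m}$. Under $\mathsf P$, both second moments are at most $5m\pi$. It follows that

$$\mathsf E[UV]\leqslant5m\pi\{\rho(2m)+\mathsf P(U>0)^{1/2}\}.\tag{A.1}$$

For visits $s<t$, write $l(s,t)=l$ if $t$ is the $l$th visit after $s$. Call the pair *good* if

$$s\leqslant-m,\qquad t\geqslant2m,\qquad4m\leqslant t-s<8m,\qquad k\leqslant l(s,t)\leqslant k^2.$$

A good pair has $s>-6m$ and $t<7m$, and its existence forces the indicator in $U^2$ to be one.

Number the visits in $(-6m,-m]$ backwards as $s_0>s_1>\cdots$, and those in $[2m,7m)$ forwards as $t_0<t_1<\cdots$. Then $l(s_i,t_j)\geqslant i+j+1$, and (F1) gives

$$\sum_{(s,t)\text{ good}}\frac{(u\circ T^s)(v\circ T^t)}{l(s,t)}\leqslant4UV.$$

For a given value of $t-s\geqslant4m$, at least $m$ positions $s$ satisfy $s\leqslant-m$ and $t\geqslant2m$. Taking expectations, shifting $s$ to the origin and using (A.1), we obtain

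$$\sum_{l=k}^{k^2}\frac1l\,\mathsf E_{\mathsf Q}\big[u\cdot v\circ S^l\cdot I(4m\leqslant\tau_l<8m)\big]\leqslant20\{\rho(2m)+\mathsf P(U>0)^{1/2}\}.\tag{A.2}$$

It remains to sum (A.2) over $m$. By monotonicity, $\rho(2m)\leqslant2\sum_{m<n\leqslant2m}\rho(n)/n$. The first terms therefore contribute at most $40\Lambda(k/8)$.

A union bound gives $\mathsf P(U>0)\leqslant5m\delta$. We also have $\mathsf P(U>0)\leqslant Ck^2/m$. This is trivial if $m\pi<2k^2$, and otherwise follows from (F2) and Chebyshev's inequality applied to the indicator. Finally, the sum of $\min(m\delta,k^2/m)^{1/2}$ over dyadic $m$ is at most $C(k^2\delta)^{1/4}$. ∎

**PROOF OF PROPOSITION 2.** By homogeneity, take $\|f\|=\|g\|=1$. We split $f$ at the level $k^2$.

For the large values, put $u=|f|I(|f|>k^2)$ and $v=|g|$. Then $\mathsf Q(u>0)\leqslant k^{-4}$, $\mathsf E_{\mathsf Q}u\leqslant k^{-2}$ and $\|v\circ S^l-v\|\leqslant l\Delta(g)$. Since $\sum_{l=k}^{k^2}1/l\geqslant\log k$, Lemma 1 yields

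$$\big|\mathrm{Cov}_{\mathsf Q}\{fI(|f|>k^2),g\}\big|\leqslant\frac{40\Lambda(k/8)+Ck^{-1/2}}{\log k}+k^2\Delta(g)+k^{-2}.\tag{A.3}$$

For the small values, let $f_0$ be $fI(|f|\leqslant k^2)$ minus its $\mathsf Q$-mean. Then $\|f_0\|\leqslant1$ and $|f_0|\leqslant2k^2$. Under $\mathsf P$, the variable $\xi_0f_0$ has mean zero, and both $\xi_0f_0$ and $\xi_t\,g\circ T^t$ have second moment at most $\pi$. Thus

$$|\mathsf E_{\mathsf Q}[f_0\,\xi_t\,g\circ T^t]|\leqslant\rho(t),\qquad t\geqslant1.$$

If $0$ and $t$ are visits, then $T^t=S^l$ for some $l\leqslant t$. Consequently $\xi_t|g\circ T^t-g|\leqslant\sum_{l<t}|g\circ S^{l+1}-g\circ S^l|$, and

$$|\mathsf E_{\mathsf Q}[f_0g\,\xi_t]|\leqslant\rho(t)+t\Delta(g).$$

Average this over $n<t\leqslant2n$. By (F2), the average $\bar\xi$ of the $\xi_t$ satisfies $\|\bar\xi-\pi\|\leqslant Cn^{-1/2}$. Hence

$$\pi|\mathsf E_{\mathsf Q}[f_0g]|\leqslant\rho(n)+2n\Delta(g)+Ck^2n^{-1/2}.\tag{A.4}$$

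Take $n=k^5$, and note that $\rho(k^5)\log k\leqslant\sum_{l=k}^{k^2}\rho(l)/l\leqslant\Lambda(k/8)$. Then (3.1) follows from (A.3) and (A.4). ∎

**PROOF OF PROPOSITION 3.** Put $\mathcal A_N=\sigma(Z_j:j\leqslant-N)$ and $\mathcal B_N=\sigma(Z_j:j\geqslant N)$. In this proof, $\mathsf Q$ and $\mathsf E$ refer to the law of $\{Z_j\}$.

*Step 1: both tail fields are generated by one phase.* Let $\mathcal T$ be either $\bigcap_N\mathcal A_N$ or $\bigcap_N\mathcal B_N$. Let $g$ be $\mathcal T$-measurable, with $\|g\|\leqslant1$ and $\Delta(g)\leqslant\varepsilon$. Every shift of $g$ is measurable with respect to one of $\mathcal A_0$ and $\mathcal B_0$. A distant shift in the appropriate direction is arbitrarily close in $L^2$ to its conditional expectation given the other. Therefore

$$\mathrm{Var}(g)\leqslant\omega(2\varepsilon).\tag{A.5}$$

Invariant events are tail events modulo null sets, so (A.5) implies ergodicity.

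Suppose that $D\in\mathcal T$ and $0<\mathsf Q(D)\leqslant\delta$. Let $\nu\geqslant0$ be the number of steps since the orbit under $S$ was last in $D$. This variable is finite and $\mathcal T$-measurable, and each of its values has probability at most $\delta$. Choose $i$ with $|\mathsf Q(\nu\leqslant i)-1/2|\leqslant\delta$. Then $g=I(\nu\leqslant i)$ has $\Delta(g)\leqslant\sqrt{2\delta}$ and $\mathrm{Var}(g)\geqslant1/4-\delta^2$. For small $\delta$ this contradicts (A.5). (This is the usual Kakutani–Rokhlin tower argument.)

Thus $\mathcal T$ is finite modulo null sets. By ergodicity, $S$ permutes its $q$ atoms cyclically. These atoms are $S^q$-invariant, so they belong to both tail fields. The two fields therefore coincide and are generated by a phase $\Theta$.

Suppose now that (2.2) fails for this $\Theta$. The supremum in (2.2) is non-increasing in $k$. Hence there are $c>0$ and, for every $N$, an $\mathcal A_N$-measurable $f_N$ and a $\mathcal B_N$-measurable $g_N$ with

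$$\|f_N\|,\|g_N\|\leqslant1,\qquad\mathsf E(f_N|\Theta)=0,\qquad\mathsf E[f_Ng_N]\geqslant c.\tag{A.6}$$

*Step 2: reduction to bounded variables.* Let $u,v\geqslant0$ be measurable with respect to $\mathcal A_N$ and $\mathcal B_N$, with norms at most one. Suppose that one of them vanishes outside an event of probability at most $\delta$. For $L\leqslant N$, put

$$\tilde u=\Big(\frac1L\sum_{j=1}^Lu^2\circ S^j\Big)^{1/2},\qquad\tilde v=\Big(\frac1L\sum_{j=1}^Lv^2\circ S^j\Big)^{1/2}.$$

These have norms at most one, and $\Delta(\tilde v)^2\leqslant\mathsf E|\tilde v^2\circ S-\tilde v^2|\leqslant2/L$. One of them has mean at most $\sqrt{L\delta}$. By the Cauchy–Schwarz inequality and the definition of $\omega$,

$$\mathsf E[uv]\leqslant\mathsf E[\tilde u\tilde v]\leqslant\omega(\sqrt{2/L})+\sqrt{L\delta}.\tag{A.7}$$

Let $f'_N=f_NI(|f_N|\leqslant\kappa)$ and $g'_N=g_NI(|g_N|\leqslant\kappa)$. We have $|\mathsf E(f'_N|\Theta)|\leqslant q/\kappa$. Applying (A.7) twice, with $\delta=\kappa^{-2}$, gives

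$$\mathsf E\big[\{f'_N-\mathsf E(f'_N|\Theta)\}g'_N\big]\geqslant c-2\omega(\sqrt{2/L})-(2\sqrt L+q)/\kappa.$$

Choose $L$ and then $\kappa$ so that the right side exceeds $c/2$. After rescaling and decreasing $c$, we may assume that (A.6) holds for all large $N$ with $|f_N|,|g_N|\leqslant1$.

*Step 3: selecting a frequency.* Let $L$ now be arbitrary. For a complex $z$ with $z^L=1$, put

$$F_N=L^{-1/2}\sum_{j=1}^Lz^jf_N\circ S^j,\qquad G_N=L^{-1/2}\sum_{j=1}^Lz^jg_N\circ S^j.$$

Averaged over the $L$ choices of $z$, the quantity $\mathsf E[F_N\bar G_N]$ equals $\mathsf E[f_Ng_N]$, while $\|F_N\|^2$ and $\|G_N\|^2$ average to at most one. Some $z$ therefore satisfies

$$\mathrm{Re}\,\mathsf E[F_N\bar G_N]\geqslant\frac c3\big(1+\|F_N\|^2+\|G_N\|^2\big).$$

Divide $F_N$ and $G_N$ by the square root of the last bracket. Then $\mathsf E(F_N|\Theta)=0$, both variables have norm at most one and modulus at most $\sqrt L$, and

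$$\mathrm{Re}\,\mathsf E[F_N\bar G_N]\geqslant c/3,\qquad|zG_N\circ S-G_N|\leqslant2/\sqrt L.\tag{A.8}$$

Pass to a subsequence along which $z$ is constant and $H_N=F_N\bar G_N$ converges weakly in $L^2$ to some $H$. Then $\mathsf E|H|^2\geqslant|\mathsf EH|^2\geqslant c^2/9$.

*Step 4: cancelling the frequency.* As in the classical product criterion for weak mixing, we multiply by a conjugate. Put $A=F_N\bar F_{N'}$ and $B=G_N\bar G_{N'}$, where $N,N'\geqslant L$. Then $A$ is $\mathcal A_0$-measurable and $B$ is $\mathcal B_0$-measurable. Since $|z|=1$, (A.8) gives $\Delta(B)\leqslant4/\sqrt L$.

Fix $N$ and let $N'\to\infty$. By Step 1 and reverse martingale convergence, conditioning a fixed variable on $\mathcal A_{N'}$ or $\mathcal B_{N'}$ amounts in the limit to conditioning it on $\Theta$. The conditional means of $|F_N|^2$ and $|G_N|^2$ given $\Theta$ are at most $q$. Hence

$$\mathsf EA\to0,\qquad\limsup\|A\|^2\leqslant q,\qquad\limsup\|B\|^2\leqslant q.$$

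Moreover, $\mathsf E[A\bar B]=\mathsf E[H_N\bar H_{N'}]\to\mathsf E[H_N\bar H]$. Apply the definition of $\omega$ to the real and imaginary parts of $A/\sqrt{2q}$ and $B/\sqrt{2q}$. This gives $|\mathsf E[H_N\bar H]|\leqslant8q\,\omega(4/\sqrt L)$. Letting $N\to\infty$, we find

$$c^2/9\leqslant8q\,\omega(4/\sqrt L).$$

As $c$ does not depend on $L$, this is false for large $L$. ∎

**PROOF OF THEOREM 1.** By Proposition 2, $\omega(\varepsilon)\leqslant C\{\Lambda(k/8)/\log k+k^{-1/2}+k^5\varepsilon\}$. Let $\varepsilon\to0$ and then $k\to\infty$, and apply Proposition 3. ∎

**PROOF OF THEOREM 2.** We superpose independent finitely dependent layers and use (F3), a device familiar from Bradley's counterexamples. The work lies in the design of one layer.

*Step 1: one layer.* Fix an integer $k\geqslant2$ and $\lambda\in(0,1)$. By monotonicity, $\sum_g r_{kg}/g=\infty$. There are thus an integer $R$ and a positive probability mass function $w$ on $\{1,\ldots,R\}$ with

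$$w(g)\leqslant\frac{r_{kg}}{8k^4g}.$$

If $l\leqslant k$ gaps add up to $N$, one of them is at least $N/k$. The convolution powers of $w$ therefore satisfy

$$\sum_{l=1}^kw^{*l}(N)\leqslant k^2\max_{g\geqslant N/k}w(g)\leqslant\frac{r_N}{8kN}.\tag{A.9}$$

Put $M=kR$. Call a set $\{t_1<\cdots<t_i\}$ *admissible* if $1\leqslant i\leqslant k$ and its successive gaps are at most $R$. Its *weight* is the product of $w$ over its gaps, and is one when $i=1$. For fixed $i$ and $t_1$, the weights add up to one.

Let $\eta_t\in\{0,1\}$ be independent, with $\mathsf P(\eta_t=0)=\lambda$. An admissible set is a *cluster* if, within $[t_1-M,t_i+M]$, the sequence $\eta$ equals one exactly on that set. Points of distinct clusters are more than $M$ apart.

Attach an independent uniform variable to each admissible set. Use it to declare a cluster *active* with probability

$$\varepsilon\times\frac{\text{weight of the set}}{\mathsf P(\text{the set is a cluster})}.$$

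There are finitely many shapes, so this is possible for small $\varepsilon$. Each admissible set is then an active cluster with probability $\varepsilon$ times its weight.

Put $\zeta_t=2$ if $t$ belongs to an active cluster, and $\zeta_t=\eta_t$ otherwise. The process $\{\zeta_t\}$ is stationary and $4M$-dependent. We claim that its coefficients satisfy, for each $n\geqslant1$,

$$\limsup_{\varepsilon\to0}\rho_\zeta(n)\leqslant r_n/2,\qquad\lim_{\varepsilon\to0}\alpha_\zeta(n)=0.\tag{A.10}$$

*Step 2: reduction to a finite matrix.* Let $A$ consist of $\{\eta_t:-3M<t\leqslant0\}$ and the indicator that an active cluster meets $(-M,0]$. Let $B$ consist of $\{\eta_t:n\leqslant t<n+3M\}$ and the indicator that an active cluster meets $[n,n+M)$. Call a value of $A$ or $B$ *marked* if its indicator is one, and *plain* otherwise.

At most one cluster meets $(-M,0]$. If it is active, its points up to time $0$ can be read from $A$. Every other cluster with a point at or before $0$ ends at or before $-M$. Hence $\{\zeta_t\}_{t\leqslant0}$ is a function of $A$, of $\{\eta_t\}_{t\leqslant-3M}$, and of the uniform variables of the sets ending at or before $-M$. The last two families are independent of $(A,\{\zeta_t\}_{t\geqslant n})$, so they can be integrated out of any covariance. The mirror argument applies to $B$. It follows that $\rho_\zeta(n)$ and $\alpha_\zeta(n)$ are at most the corresponding coefficients of the pair $(A,B)$.

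As $\varepsilon\to0$, the law of $(A,B)$ tends to a product law on a finite set. This proves the second part of (A.10). Next, $\rho(A,B)$ is the operator norm of the matrix

$$\left[\frac{\mathsf P(A=x,B=y)-\mathsf P(A=x)\mathsf P(B=y)}{\{\mathsf P(A=x)\mathsf P(B=y)\}^{1/2}}\right]_{x,y},\tag{A.11}$$

indexed by the values of positive probability.

The probability of a plain value has a positive limit. Marked values have probabilities $c_x\varepsilon$ and $c_y\varepsilon$, with $c_x,c_y>0$. Thus every entry of (A.11) with a plain index tends to zero. If both indices are marked, then

$$\mathsf P(A=x,B=y)=c_{xy}\varepsilon+O(\varepsilon^2),$$

where the first term comes from a single active cluster meeting both windows. The corresponding entry tends to $c_{xy}/\sqrt{c_xc_y}$.

*Step 3: the limiting matrix.* A marked $x$ specifies the points $s_1<\cdots<s_i\leqslant0$ of a cluster, and the string of $\eta$'s on $(-3M,s_1-M)$. Let $u(x)=-s_i$. Let $b_x$ be the weight of $\{s_1,\ldots,s_i\}$ times the probability of that string. Define $b_y$ symmetrically, and let $n+v(y)$ be the first cluster point specified by $y$. Summing over strings, gaps and the number of points gives

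$$\sum_{x:u(x)=u}b_x\leqslant k,\qquad\sum_{y:v(y)=v}b_y\leqslant k.\tag{A.12}$$

One way of obtaining $A=x$ is that $\{s_1,\ldots,s_i\}$ is the whole cluster. Hence $c_x\geqslant b_x$, and likewise $c_y\geqslant b_y$. A cluster which produces both $x$ and $y$ joins their points by at most $k$ gaps, of total length $u(x)+v(y)+n$. By (A.9),

$$c_{xy}\leqslant\frac{b_xb_y\,r_n}{8k\{u(x)+v(y)+1\}},\qquad\text{so}\qquad\frac{c_{xy}}{\sqrt{c_xc_y}}\leqslant\frac{r_n}{8k}\cdot\frac{\sqrt{b_xb_y}}{u(x)+v(y)+1}.$$

For a unit vector $(e_x)$, the numbers $E_u=\sum_{x:u(x)=u}|e_x|\sqrt{b_x}$ satisfy $\sum_uE_u^2\leqslant k$, by (A.12) and the Cauchy–Schwarz inequality. The same holds on the $y$ side. By (F1), the limiting matrix has norm at most $4k\cdot r_n/(8k)=r_n/2$. This proves (A.10).

*Step 4: superposition.* Take independent layers $\zeta^{(\ell)}$, $\ell\geqslant1$, with $k=\ell+1$ and $\lambda=2^{-\ell-1}$. Each layer has only finitely many non-zero coefficients. By (A.10), we can choose $\varepsilon_\ell>0$ so small that, for all $n\geqslant1$,

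$$\rho_{\zeta^{(\ell)}}(n)\leqslant r_n,\qquad\alpha_{\zeta^{(\ell)}}(n)\leqslant2^{-\ell}a_n,\qquad\mathsf P(\zeta_0^{(\ell)}=2)\leqslant2^{-\ell}.$$

Almost surely, all but finitely many coordinates of the symbol $(\zeta_t^{(\ell)})_{\ell\geqslant1}$ equal one. The symbol thus takes countably many values. Those with no zero coordinate have total probability $\pi=\prod_\ell(1-2^{-\ell-1})\geqslant1/2$.

Assign to each symbol an interval whose length is its probability. Do this so that the intervals tile $[0,1]$ up to a null set, and the symbols with no zero coordinate fill $\mathcal G=[0,\pi]$. Using fresh independent variables, draw $X_t$ uniformly from the interval of the symbol at time $t$, and put $Y_t=0$. Then $X_t$ is uniform on $[0,1]$, and (i) follows from (F3).

To prove (ii), let $M$ be the constant of the first layer. Consider the event that $\eta_t^{(1)}=1$ for $0<|t-1|\leqslant3M$, and that $\eta_1^{(\ell)}=1$ for all $\ell\geqslant2$. It has positive probability and is independent of $\eta_1^{(1)}$. On this event, changing $\eta_1^{(1)}$ neither creates nor destroys a cluster, since such a cluster would need $M\geqslant2$ zeros within distance $3M$ of time $1$. The change therefore flips $\xi_1$ and leaves every $W_t$ with $t\neq1$ unaltered. Proposition 1, with $n=1$, gives (ii).

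To prove (iii), fix a layer $\ell$, with parameters $k$ and $\varepsilon$. Let $D_j=I(\zeta_{\tau_j}^{(\ell)}=2)$, which is a function of $X_j^{\mathcal G}$. Active clusters of each size $i\leqslant k$ start at rate $\varepsilon$ per unit time. By independence of the layers,

$$\pi\,\mathsf Q(D_0=1)\geqslant\frac12\sum_{i=1}^ki\varepsilon\geqslant\frac{k^2\varepsilon}{4}.$$

The visits which belong to one active cluster are consecutive visits, because $\eta^{(\ell)}$ vanishes between the points of the cluster. At most $j$ of them have their $j$th successor outside the cluster. Active clusters start at total rate $k\varepsilon$, so $\pi\,\mathsf Q(D_0=1,D_j=0)\leqslant jk\varepsilon$. Hence

$$\mathsf Q(D_j=0\mid D_0=1)\leqslant\frac{4j}{\ell+1},\qquad\mathsf Q(D_0=1)\leqslant2^{1-\ell}.\tag{A.13}$$

For fixed $j$, this gives $\mathrm{Corr}_{\mathsf Q}(D_0,D_j)\to1$ as $\ell\to\infty$, which proves (iii). ∎

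**PROOF OF THEOREM 3.** Let $N_j$ be the index of the $j$th retained observation after $Z_0$. It is a sum of $j$ independent geometric variables. Its mass function $p_j$ is unimodal, and by the local limit theorem its maximum is at most $Cj^{-1/2}$. Therefore

$$\sum_l|p_j(l)-p_j(l-1)|\leqslant Cj^{-1/2}.\tag{A.14}$$

Let $f$ be a function of the fold up to index $0$, and $g$ a function of the fold from index $0$ onwards. Suppose that both have mean zero and variance one. Let $f'$ and $g'$ be their averages over the retention variables. These are past and future variables with norms at most one.

The retention variables before $0$, the index $N_j$, and the retention variables after $N_j$ (read relative to $N_j$) are mutually independent, and independent of $\{W_t\}$. The covariance of $f$ with $g$ shifted by $j$ places in the fold therefore equals $\mathrm{Cov}_{\mathsf Q}(f',g'')$, where

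$$g''=\sum_lp_j(l)\,g'\circ S^l.$$

This is a future variable with $\|g''\|\leqslant1$, and $\Delta(g'')\leqslant Cj^{-1/2}$ by (A.14). Proposition 2, with $k=8\lceil j^{1/11}\rceil$, gives (4.1).

For (ii), average (A.13) over the law of $N_j$, whose mean is $j/\gamma$. The conditional probability of $D_{N_j}=0$ given $D_0=1$ is at most $4j/\{\gamma(\ell+1)\}$. Hence $\mathrm{Corr}(D_0,D_{N_j})\to1$ as $\ell\to\infty$. ∎
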